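\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\Log}{\operatorname{Log}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{From Marginal to Joint Limit Theorems for\\ Sequential Empirical Measure Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study sequential empirical measure processes indexed by products $hg$, with $h$ in a bounded class and $g$ in a Donsker class. Suppose that $\sup_g E[g^2\log\cdots\log|g|]$ is finite for some number of logarithms. Then the functional central limit theorem holds if and only if the scalar processes obtained by freezing $g$ are asymptotically equicontinuous, uniformly in $g$. No weaker moment condition of this form suffices. The proof rests on a Chevet-type inequality with the optimal factor $\log^* n$.
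\end{abstract}

\section{Introduction}

Let $X_1,X_2,\dots$ be independent with common law $\nu$ on $(U,\mathcal U)$. Write $\lambda$ for Lebesgue measure on $[0,1]$, $\lambda_n\triangleq n^{-1}\sum_{i\le n}\delta_{i/n}$, and $\mathbb P_n\triangleq n^{-1}\sum_{i\le n}\delta_{(i/n,X_i)}$ for the sequential empirical measure. Given a class $\cH$ of functions on $[0,1]$ and a class $\cG$ of functions on $U$, consider
\[
Z_n(h,g)\triangleq\sqrt n\,(\mathbb P_n-\lambda_n\otimes\nu)(hg)=\frac1{\sqrt n}\sum_{i=1}^n h(i/n)\bigl(g(X_i)-\nu(g)\bigr).
\]
We say that $(\cH,\cG)$ satisfies the functional central limit theorem (F.C.L.T.) if $Z_n$ converges weakly in $\ell^\infty(\cH\times\cG)$ to a tight centered Gaussian process with covariance $\lambda(h_1h_2)[\nu(g_1g_2)-\nu(g_1)\nu(g_2)]$.

\medskip
When $\cH=\{\one_{[0,t]}:0\le t\le1\}$, the F.C.L.T. holds exactly when $\cG$ is Donsker (van der Vaart and Wellner [1996], Theorem 2.12.1). Bednorz and Lata\l a [2014] extended the underlying L\'evy--Ottaviani inequality to Vapnik--\v Cervonenkis (V.C.) classes of index sets. El-Dakkak [2008], building on Ziegler [1997], proved the F.C.L.T. for V.C. graph classes $\cH$ and $\cG$, with $\cH$ uniformly bounded, almost everywhere continuous and such that
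\begin{equation}\label{osc}
\sup_{h_1,h_2\in\cH}\bigl|(\lambda_n-\lambda)\bigl((h_1-h_2)^2\bigr)\bigr|\longrightarrow0 .
\end{equation}
For bounded $\cG$ these marginal hypotheses are all he needs. For $\cG$ with a square-integrable envelope he adds a joint one: the products must form a V.C. graph class too. More recent work, such as Scholze and Steland [2024] and Palm and Nagler [2025], gives sufficient conditions of moment and entropy type for dependent observations.

\medskip
We ask whether, for a given pair $(\cH,\cG)$, a joint hypothesis is ever needed. Does the F.C.L.T. follow from a limit theorem in space together with limit theorems in time? Let $d_\lambda$ be the $L_2(\lambda)$ pseudo-metric. Our standing conditions are:
\begin{enumerate}
\item[(A1)] $\cH$ is a $d_\lambda$-totally bounded class of Riemann-integrable functions with values in $[-1,1]$;
\item[(A2)] $\cG$ is a countable $\nu$-Donsker class of centered functions with an everywhere finite envelope.
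\end{enumerate}
Centering does not change $Z_n$, and countability only serves measurability. The Donsker property is necessary for the F.C.L.T. if $1\in\cH$. Total boundedness of $\cH$ is necessary unless every $g$ is degenerate. For fixed $g$, the process $Z_n(\cdot,g)$ is a weighted sum of real random variables, with modulus of continuity
\[
\omega_n(\delta,g)\triangleq\sup_{d_\lambda(h_1,h_2)\le\delta}|Z_n(h_1,g)-Z_n(h_2,g)|.
\]
The marginal condition in time is
\begin{equation}\label{marg}
\lim_{\delta\downarrow0}\limsup_{n\to\infty}\ \sup_{g\in\cG}P\bigl(\omega_n(\delta,g)>\eta\bigr)=0\qquad\text{for all }\eta>0 .
\end{equation}
The supremum over $g$ stands \emph{outside} the probability, so (\ref{marg}) depends only on the one-dimensional laws of the variables $g(X_1)$.

We show that (\ref{marg}) is equivalent to the F.C.L.T. as soon as these laws have a bounded second moment improved by some iterated logarithm, and that this threshold is exact. No entropy condition and no further condition on the envelope is involved.

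Section \ref{s:max} states the maximal inequalities behind this result. Section \ref{s:clt} states the limit theorems, and Section \ref{s:proofs} contains the proofs. The letters $C$ and $c$ denote positive universal constants that may change from line to line. We write $\|\cdot\|_p$ for the norm of $L_p(\nu)$ and $|\cdot|_p$ for that of $\ell_p^n$. We put $\Log x\triangleq\log\max(x,e)$, denote $r$-fold iterates by $\Log_r$ and $\exp_r$, and set $\log^*n\triangleq\min\{r\ge1:\Log_rn=1\}$.

\section{Maximal inequalities}\label{s:max}

Fix $n$, a bounded set $H\subset\mathbb R^n$ and a countable class $\cG\subset L_2(\nu)$, not necessarily centered. Let $(\eps_i)$ be a Rademacher sequence independent of $(X_i)$, and put
\[
F_H(x)\triangleq\sup_{h\in H}\Bigl|\sum_{i\le n}h_ix_i\Bigr|,\qquad \xi(g)\triangleq(\eps_ig(X_i))_{i\le n}.
\]
We compare the joint supremum
\[
\Theta(H,\cG)\triangleq E\sup_{g\in\cG}F_H(\xi(g))
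\]
with the two marginal quantities
\[
M(H,\cG)\triangleq\sup_{g\in\cG}E\,F_H(\xi(g)),\qquad S(\cG)\triangleq E\sup_{g\in\cG}\Bigl|\sum_{i\le n}\eps_ig(X_i)\Bigr| .
\]
Always $\Theta\ge M$, and $\Theta\ge S$ if $(1,\dots,1)\in H$.

Let $H\subset[-1,1]^n$. If $(g(X_1))_{g\in\cG}$ is a centered Gaussian process, the inequality of Chevet [1978] gives $\Theta\le C(M+S)$. See Lata\l a and Strzelecka [2023] for versions with Weibull entries. For a general class with envelope $G$, the contraction inequality of Maurer [2016] gives $\Theta\le C(M(H,\{G\})+S)$, but $M(H,\{G\})$ can be far larger than $M(H,\cG)$. The multiplier inequalities of Ledoux and Talagrand [1986] and Han and Wellner [2019] concern a single multiplier. The bounds of Mendelson [2016] for products of two classes involve chaining functionals built from high moments of the increments. The next result uses only $M$ and $S$, and assumes nothing about the law of the process.

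\begin{theorem}\label{t:max}
For every $H\subset[-1,1]^n$ and every countable $\cG\subset L_2(\nu)$,
\begin{equation}\label{logstar}
\Theta(H,\cG)\le C\log^*n\,\bigl(M(H,\cG)+S(\cG)\bigr).
\end{equation}
Moreover, for every integer $r\ge1$ and every positive $D\ge S(\cG)$,
\begin{equation}\label{maxr}
\Theta(H,\cG)\le Cr\bigl(M(H,\cG)+D\bigr)+n\sup_{g\in\cG}\nu\Bigl(\bigl(|g|-D(\Log_rn)^{-2}\bigr)_+\Bigr).
\end{equation}
\end{theorem}

\begin{proposition}\label{p:sharp}
For all large $n$ there are $H\subset\{0,1\}^n$ and a finite class $\cG$ such that $\Theta(H,\cG)\ge c\log^*n\,(M(H,\cG)+S(\cG))>0$.
\end{proposition}

\section{Functional central limit theorems}\label{s:clt}

\begin{theorem}\label{t:clt}
Assume (A1), (A2) and, for some integer $r\ge1$,
\begin{equation}\label{mom}
\sup_{g\in\cG}\nu\bigl(g^2\Log_r|g|\bigr)<+\infty .
\end{equation}
Then $(\cH,\cG)$ satisfies the F.C.L.T. if and only if (\ref{marg}) holds.
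\end{theorem}

A Borel set of $[0,1]$ is called \emph{regular} if it has positive measure and a null boundary.

\begin{theorem}\label{t:counter}
Let $w:[0,\infty)\to[1,\infty)$ be nondecreasing. Suppose that, for every $r$, there are arbitrarily large $x$ with $w(x)<\Log_rx$. Then there is a pair $(\cH,\cG)$ satisfying (A1), (A2), (\ref{osc}) and (\ref{marg}) such that
\begin{enumerate}
\item[(i)] $\cH$ consists of indicators of regular Borel sets;
\item[(ii)] $\cG$ is a V.C. graph class whose envelope $G$ satisfies $\nu(G^2w(G))<+\infty$;
\item[(iii)] $\sup_{h,g}|Z_n(h,g)|$ is not bounded in probability.
\end{enumerate}
\end{theorem}

The two theorems settle the question for every nondecreasing $w\ge1$. Under (A1) and (A2), condition (\ref{marg}) implies the F.C.L.T. for all classes with $\sup_g\nu(g^2w(|g|))<+\infty$ if and only if $w$ eventually dominates some iterated logarithm. Taking $w\equiv1$, we see that with a square-integrable envelope the marginal conditions do not suffice, even when $\cG$ is a V.C. graph class.

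Often a single scalar limit theorem is enough to check (\ref{marg}).

\begin{corollary}\label{c:one}
Assume (A1) and (A2). Let $(Y_i)$ be i.i.d. centered real variables with $E(Y_1^2\Log_r|Y_1|)<+\infty$ for some $r$. Suppose that $\nu(|g|>u)\le P(|Y_1|>u)$ for all $g\in\cG$ and $u>0$. If $n^{-1/2}\sum_{i\le n}h(i/n)Y_i$ converges weakly to a tight limit in $\ell^\infty(\cH)$, then $(\cH,\cG)$ satisfies the F.C.L.T.
\end{corollary}

\begin{example}\upshape
Assume (A1), (A2) and (\ref{osc}). Suppose that the covering numbers of $\cH$ in $L_2(\lambda_n)$ satisfy $\sup_n\log N(\tau,\cH,d_{\lambda_n})=O(\tau^{-\alpha})$ as $\tau\downarrow0$, with $0<\alpha<2$. Then the F.C.L.T. holds whenever $\sup_g\|g\|_p<+\infty$ for some $p>4/(2-\alpha)$.

Indeed, put $\beta=1-2/p>\alpha/2$. By H\"older's inequality,
\[
\Bigl(\frac1n\sum_i(h_1-h_2)^2(i/n)\,g^2(X_i)\Bigr)^{1/2}\le2\,d_{\lambda_n}(h_1,h_2)^{\beta}\Bigl(\frac1n\sum_i|g(X_i)|^p\Bigr)^{1/p}.
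\]
By (\ref{osc}), $d_\lambda\le\delta$ implies $d_{\lambda_n}\le2\delta$ for large $n$. Symmetrization and Dudley's bound for the pseudo-metric $d_{\lambda_n}^\beta$ give $\limsup_n\sup_gE\omega_n(\delta,g)=O(\delta^{\beta-\alpha/2})$, so Theorem \ref{t:clt} applies. Measurability conventions aside, Theorem 11 of El-Dakkak [2008] is the case of two bounded V.C. graph classes.
\end{example}

\section{Proofs}\label{s:proofs}

\subsection{Ancillary lemmas}

An increasing sequence $(\mathcal P_j)_{j\ge0}$ of partitions of a pseudo-metric space $(T,d)$ is \emph{admissible} if $\mathcal P_0=\{T\}$ and $|\mathcal P_j|\le2^{2^j}$. With $P_j(t)$ the cell containing $t$, let
\[
\gamma_\alpha(T,d)\triangleq\inf\sup_{t\in T}\sum_{j\ge0}2^{j/\alpha}\diam P_j(t),\qquad\alpha=1,2,
\]
the infimum being over admissible sequences. This quantity dominates the diameter and does not increase on passing to a subset or a $1$-Lipschitz image. Taking products of partitions gives $\gamma_\alpha(T\times T',d+d')\le C(\gamma_\alpha(T,d)+\gamma_\alpha(T',d'))$. For a class $\cK$ of functions, put
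\[
\Gamma(\cK)\triangleq\sqrt n\,\gamma_2(\cK,\|\cdot\|_2)+\gamma_1(\cK,\|\cdot\|_\infty).
\]
We use symmetrization and the contraction principles (Ledoux and Talagrand [1991], Lemma 6.3 and Theorems 4.4 and 4.12), together with four published results.

\begin{enumerate}
\item[(F1)] (Talagrand [2021], Theorem 4.5.13, with Chernoff's bound.) Let $T$ be finite. Suppose that $Ee^{u(W_s-W_t)}\le e^{4u^2d_2(s,t)^2}$ whenever $|u|d_1(s,t)\le1$. Then
\[
E\max_{s,t}|W_s-W_t|\le C\bigl(\gamma_2(T,d_2)+\gamma_1(T,d_1)\bigr).
\]
The hypothesis holds if $W_s-W_t$ is a sum of independent centered variables bounded by $d_1(s,t)$, with total variance at most $d_2(s,t)^2$.

\item[(F2)] (Talagrand's inequality in the form of Klein and Rio [2005], with a union bound.) Let $V_1,\dots,V_N$ be suprema of countable families of absolute values of sums $\sum_if_i(\eps_i,X_i)$. Suppose that all summands are centered and bounded by $b$, and that all sums have variance at most $s^2$. If $\ell\ge\Log N$, then $E\max_kV_k\le2\max_kEV_k+C(s\sqrt\ell+b\ell)$.

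\item[(F3)] (Bednorz and Lata\l a [2014], Theorem 1.1, with the majorizing measure theorem.) If $T\subset\mathbb R^n$ and $E\sup_{t\in T}\sum_i\eps_it_i\le a$, then $T\subset T_1+T_2$ with $\gamma_2(T_1,|\cdot|_2)\le Ca$ and $\sup_{t\in T_2}|t|_1\le Ca$.

\item[(F4)] (Bednorz and Martynek [2022]; Talagrand [2021], Theorem 6.8.3.) Let $(\zeta_i)$ be i.i.d., and let $\mathcal F$ be a countable class of centered square-integrable functions with $E\sup_{\mathcal F}|\sum_{i\le n}f(\zeta_i)|\le a$. Then $\mathcal F\subset\mathcal F_1+\mathcal F_2$ with $\Gamma(\mathcal F_1)\le Ca$ and $E\sup_{\mathcal F_2}\sum_{i\le n}|f(\zeta_i)|\le Ca$. Here the norms are taken under the law of $\zeta_1$.
\end{enumerate}

For the rest of this subsection, $H\subset[-1,1]^n$ and $F=F_H$. Thus $F$ is a seminorm with $F\le|\cdot|_1$. We fix $b>0$, $1\le m\le n$, and a finite class $\cK$ containing $0$ such that
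\begin{equation}\label{slice}
|g|\le b,\qquad\nu(g\ne0)\le m/n\qquad(g\in\cK).
\end{equation}
We abbreviate $M=M(H,\cK)$ and $\Gamma=\Gamma(\cK)$.

The increments of $g\mapsto F(\xi(g))$ are too large for chaining. In the next lemma, which is the main step, we dominate this process by one with good increments, on each group of functions having roughly the same law. The exchange argument is modelled on the reflection argument of Schechtman [2006] for Gaussian matrices. Maurer and Pontil [2019] symmetrize nonlinear statistics under a bound on second differences, which is not available for $F$.

\begin{lemma}\label{l:types}
The class $\cK$ can be split into at most $\exp(C(\Log m)^2)$ subclasses $\cK'$, each satisfying $\Theta(H,\cK')\le C(M+\Gamma+b)$.
\end{lemma}

\begin{proof}
\emph{Rounding.} Let $J=\lceil\log m/\log2\rceil$, let $a_j=b2^{-j}$ for $0\le j\le J$, and let $\Lambda=\{0,\pm a_0,\dots,\pm a_J\}$. For $|x|\le b$, let $\kappa_x$ be the probability with mean $x$ carried by the two neighbours of $x$ in $\Lambda$, with $\kappa_x=\delta_x$ if $x\in\Lambda$. The map $x\mapsto\kappa_x(\phi)$ interpolates $\phi$ linearly between the points of $\Lambda$. Hence
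\begin{equation}\label{lip}
|\kappa_x(\phi)-\kappa_y(\phi)|\le|x-y|\qquad\text{for $1$-Lipschitz }\phi .
\end{equation}
Let $\mu_g=E\kappa_{\xi_1(g)}$, a symmetric law on $\Lambda$, and let $p_j(g)=\mu_g\{\pm a_j\}\le m/n$. Let $q_j(g)$ be the least number $2^l/n$, $0\le l\le J$, that is at least $p_j(g)$. Group the functions according to the vector $(q_j(g))_j$. There are at most $(J+1)^{J+1}\le\exp(C(\Log m)^2)$ groups. Fix one of them, $\cK'$, with vector $(q_j)$.

\emph{A common law.} For $g\in\cK'$ we have $q_j\le2p_j(g)+1/n$. Since $J+1\le n$, it follows that $\sum_jq_j\le3$. Let $\rho$ be the symmetric probability on $\Lambda$ with $\rho\{\pm a_j\}=q_j/8$, so that $\rho\{0\}\ge5/8$. With $\theta=1/16$,
\begin{equation}\label{pos}
\rho-\theta\mu_{g_1}-\theta\mu_{g_2}\ge0\qquad(g_1,g_2\in\cK').
\end{equation}
We claim that
\begin{equation}\label{mean}
\int F\,d\rho^{\otimes n}\le2M+2b .
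\end{equation}
Take $g\in\cK'$, and let $\rho'$ be the symmetric probability on $\Lambda$ with $\rho'\{\pm a_j\}=\min(q_j/8,p_j(g))$. One obtains $\rho$ from $\rho'$ by moving mass at most $1/(8n)$ from $0$ to each pair $\pm a_j$. So the integrals of $F$ under $\rho^{\otimes n}$ and $\rho'^{\otimes n}$ differ by at most $b/4$.

A variable of law $\rho'$ can be obtained from one of law $\mu_g$ by sometimes replacing it with $0$. It can therefore be realized as a random sign times an independent variable bounded by $2|g(X)|+a_J\one_{\{g(X)\ne0\}}$, where $X$ has law $\nu$. By contraction, $\int F\,d\rho'^{\otimes n}\le2M+ma_J\le2M+b$. This proves (\ref{mean}).

\emph{A dominating process.} For $g\in\cK'$ define
\[
W_g\triangleq\int F\ d\bigotimes_{i=1}^n\bigl(\rho-\theta\mu_g+\theta\kappa_{\xi_i(g)}\bigr).
\]
By (\ref{pos}), the $i$-th factor is a probability measure, and its barycenter is $\theta\xi_i(g)$. The factors are independent, and each has expectation $\rho$. Thus Jensen's inequality and Fubini's theorem give
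\begin{equation}\label{dom}
W_g\ge\theta F(\xi(g)),\qquad EW_g=\int F\,d\rho^{\otimes n}.
\end{equation}

\emph{Its increments.} Fix $g_1,g_2\in\cK'$, put $f=g_1-g_2$, and let $\rho_0$ be the measure in (\ref{pos}). Let $\zeta=((\eps_i,X_i))_{i\le n}$, let $\zeta'$ be an independent copy, and define $\xi'$ from $\zeta'$. Set
\[
\Phi(\zeta,\zeta')\triangleq\int F\ d\bigotimes_{i=1}^n\bigl(\rho_0+\theta\kappa_{\xi_i(g_1)}+\theta\kappa_{\xi'_i(g_2)}\bigr).
\]
Integrating out $\zeta'$ turns $\Phi(\zeta,\zeta')$ into $W_{g_1}$ and $\Phi(\zeta',\zeta)$ into $W_{g_2}$. Hence
\[
W_{g_1}-W_{g_2}=E[\Delta\mid\zeta],\qquad\Delta\triangleq\Phi(\zeta,\zeta')-\Phi(\zeta',\zeta).
\]
For $\tau\in\{-1,1\}^n$, let $\Phi_\tau$ be the value of $\Phi(\zeta,\zeta')$ after exchanging $\zeta_i$ and $\zeta_i'$ for all $i$ with $\tau_i=-1$. Each $\Phi_\tau-\Phi_{-\tau}$ has the law of $\Delta$. Changing $\tau_i$ switches the $i$-th factor between
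\[
\rho_0+\theta\kappa_{\xi_i(g_1)}+\theta\kappa_{\xi_i'(g_2)}\qquad\text{and}\qquad\rho_0+\theta\kappa_{\xi_i(g_2)}+\theta\kappa_{\xi_i'(g_1)} .
\]
The other factors are probabilities, so integrating $F$ against them leaves a $1$-Lipschitz function of the $i$-th coordinate. By (\ref{lip}), the function $\tau\mapsto\Phi_\tau-\Phi_{-\tau}$ changes by at most $c_i=2\theta(|f(X_i)|+|f(X_i')|)$. This function is odd, so it has mean zero for uniform $\tau$. Jensen's inequality and the bounded differences inequality in $\tau$ now give, for $|u|\,\|f\|_\infty\le1$,
\[
Ee^{u(W_{g_1}-W_{g_2})}\le E\exp\Bigl(\frac{u^2}8\sum_ic_i^2\Bigr)\le\bigl(\nu(e^{u^2f^2})\bigr)^{2n}\le e^{4nu^2\|f\|_2^2}.
\]
By (F1), (\ref{mean}) and (\ref{dom}), $\theta\,\Theta(H,\cK')\le E\max_{\cK'}W_g\le2M+2b+C\Gamma$.
\end{proof}

To reassemble the groups we need a good net of $H$.

\begin{lemma}\label{l:net}
Let $\sigma=\max_{\cK}\|g\|_2$ and $\ell=2^k$, with $k\ge1$ an integer. There is a map $\pi:H\to H$ whose range $H_0$ has at most $2^\ell$ elements and such that
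\[
\sigma\gamma_2(H_0,|\cdot|_2)+\sigma\sqrt\ell\,\sup_{h\in H}|h-\pi h|_2\le C(M+b\ell).
\]
\end{lemma}

\begin{proof}
Choose $g\in\cK$ with $\|g\|_2=\sigma$. The square is $4b$-Lipschitz on $[-2b,2b]$, so symmetrization and contraction give
\[
E\sup_{h,h'\in H}\Bigl|\sum_i(h_i-h_i')^2\bigl(g^2(X_i)-\sigma^2\bigr)\Bigr|\le32bM .
\]
Also $EF(\xi(g))\le M$. By Markov's inequality, some realization $x\in[-b,b]^n$ of $(g(X_i))_i$ satisfies
\[
E\sup_{h\in H}\Bigl|\sum_i\eps_ih_ix_i\Bigr|\le3M,\qquad\sigma^2|h-h'|_2^2\le|hx-h'x|_2^2+96bM\quad(h,h'\in H),
\]
where products are coordinatewise.

By (F3), $hx=y(h)+z(h)$ with $\gamma_2(y(H),|\cdot|_2)\le CM$ and $|z(h)|_1\le CM$. Truncating the coordinates of $y(h)$ to $[-b,b]$ preserves both bounds. Then $|z(h)|_\infty\le2b$, so $|z(h)|_2^2\le CbM$. Therefore
\[
\sigma|h-h'|_2\le|y(h)-y(h')|_2+C\sqrt{bM}.
\]
Pulling back a nearly optimal admissible sequence from $y(H)$ to $H$, we get
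\[
\sigma\sum_{j\le k}2^{j/2}\diam P_j(h)\le CM+C\sqrt{\ell bM}\le C(M+b\ell)\qquad(h\in H).
\]
Let $\pi$ select one point in each cell of $\mathcal P_k$. The term $j=k$ bounds $\sigma\sqrt\ell\,|h-\pi h|_2$. The restriction of $\mathcal P_k$ to $H_0$ consists of singletons, so the whole sum bounds $\sigma\gamma_2(H_0,|\cdot|_2)$.
\end{proof}

\begin{proposition}\label{p:slice}
Under (\ref{slice}), $\Theta(H,\cK)\le C\bigl(M+\Gamma+b(\Log m)^2\bigr)$.
\end{proposition}

\begin{proof}
Choose $\ell=2^k\le C(\Log m)^2$, with $k\ge1$, so that Lemma \ref{l:types} yields at most $e^\ell$ groups. Take $\pi$ and $H_0$ from Lemma \ref{l:net}, and let $H_1=\{h-\pi h:h\in H\}$. Then $\Theta(H,\cK)\le\Theta(H_0,\cK)+\Theta(H_1,\cK)$.

The process $\sum_i\eps_ih_ig(X_i)$ on $H_0\times\cK$ vanishes when $g=0$. It satisfies the hypothesis of (F1) with
\[
d_2=\sqrt n\|g-g'\|_2+\sigma|h-h'|_2,\qquad d_1=\|g-g'\|_\infty+2b\one_{\{h\ne h'\}}.
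\]
Since $|H_0|\le2^\ell$, the discrete metric on $H_0$ has $\gamma_1\le\ell$. So $\Theta(H_0,\cK)\le C(\Gamma+M+b\ell)$.

Next, $F_{H_1}\le2F_H$ because $\pi h\in H$. Apply (F2) to the suprema over the groups:
\[
\Theta(H_1,\cK)\le4\max_{\cK'}\Theta(H,\cK')+C\Bigl(\sigma\sqrt\ell\sup_{h\in H_1}|h|_2+b\ell\Bigr).
\]
By the two lemmas, the right side is at most $C(M+\Gamma+b\ell)$.
\end{proof}

\subsection{Proof of Theorem \ref{t:max}}

We may assume that $\cG$ is finite and contains $0$. Write $M=M(H,\cG)$, and let $D\ge S(\cG)$ be positive.

Apply (F4) to the centered functions $(\eps,x)\mapsto\eps g(x)$, and write each of them as $f_1+f_2$. Put $\tilde g(x)=\frac12(f_1(1,x)-f_1(-1,x))$. The map $f_1\mapsto\tilde g$ contracts both norms, and $|g-\tilde g|(x)\le E|f_2(\eps_1,x)|$. Set $g^\circ=\tilde g-\tilde0$, where $\tilde0$ is the function attached to $g=0$. The class $\cG^\circ=\{g^\circ:g\in\cG\}$ contains $0$, and
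\begin{equation}\label{dec}
\Gamma(\cG^\circ)\le CD,\qquad E\max_{g\in\cG}\sum_i|g-g^\circ|(X_i)\le CD .
\end{equation}
In particular, $\|g^\circ\|_2\le CD/\sqrt n$. Since $F_H\le|\cdot|_1$, we also have
\[
\Theta(H,\cG)\le\Theta(H,\cG^\circ)+CD,\qquad M(H,\cG^\circ)\le M+CD .
\]

We cut $\cG^\circ$ into slices with Talagrand's chopping maps. Let $b_0=0$ and $b_s=D(\Log_sn)^{-2}$ for $s\ge1$, a nondecreasing sequence. Define
\[
\phi_s(x)\triangleq\operatorname{sign}(x)\bigl(\min(|x|,b_s)-\min(|x|,b_{s-1})\bigr),\qquad\cK_s\triangleq\{\phi_s\circ g^\circ:g\in\cG\}.
\]
The map $\phi_s$ is $1$-Lipschitz and $|\phi_s(x)|\le|x|$. Hence $\Gamma(\cK_s)\le CD$ and $M(H,\cK_s)\le M+CD$.

The class $\cK_s$ satisfies (\ref{slice}) with $b=b_s$ and $m=m_s$. Here $m_1=n$, and Chebyshev's inequality allows $m_s=\min(n,C(\Log_{s-1}n)^4)$ for $s\ge2$. In each case $\Log m_s\le C\Log_sn$, so $b_s(\Log m_s)^2\le CD$. Proposition \ref{p:slice} gives $\Theta(H,\cK_s)\le C(M+D)$.

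Since $|x-\sum_{s\le r}\phi_s(x)|=(|x|-b_r)_+$, what remains after $r$ slices contributes at most
\begin{align*}
E\max_g\sum_i(|g^\circ(X_i)|-b_r)_+&\le CD+E\max_g\sum_i(|g(X_i)|-b_r)_+\\
&\le CD+4S(\cG)+n\max_g\nu\bigl((|g|-b_r)_+\bigr).
\end{align*}
Here we used (\ref{dec}), then symmetrization and contraction. Summing the contributions proves (\ref{maxr}).

For $r=\log^*n$ we have $b_r=D$, and
\[
n\,\nu\bigl((|g|-D)_+\bigr)\le n\|g-g^\circ\|_1+n\|g^\circ\|_2^2/D\le CD .
\]
Letting $D\downarrow S(\cG)$ proves (\ref{logstar}).\ \rule{0.5em}{0.5em}

\subsection{Functional central limit theorems}

We identify a function $h$ with the vector $(h(i/n))_{i\le n}$. We write $\Theta_n$, $M_n$, $S_n$ for the quantities of Section \ref{s:max} \emph{divided by} $\sqrt n$. Let
\[
\cH_\delta\triangleq\{h_1-h_2:d_\lambda(h_1,h_2)\le\delta\},\qquad\cG_\delta\triangleq\{g_1-g_2:\|g_1-g_2\|_2\le\delta\},
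\]
where $h_1,h_2\in\cH$ and $g_1,g_2\in\cG$. By (A2), $\cG$ is totally bounded in $L_2(\nu)$ and
\begin{equation}\label{S0}
\lim_{\delta\downarrow0}\limsup_nS_n(\cG_\delta)=0
\end{equation}
(van der Vaart and Wellner [1996], Lemmas 2.3.6 and 2.3.11).

\medskip
\begin{proof}[Proof of Theorem \ref{t:clt}]
If the F.C.L.T. holds, then $Z_n$ is asymptotically equicontinuous for the $L_2$ distance of its limit (ibid., Example 1.5.10). The distance between $(h_1,g)$ and $(h_2,g)$ is $d_\lambda(h_1,h_2)\|g\|_2$, and $\sup_g\|g\|_2<+\infty$. So (\ref{marg}) follows.

Conversely, assume (\ref{marg}). By the Efron--Stein inequality, $V=\omega_n(\delta,g)$ has variance at most $4\|g\|_2^2$. The Cauchy--Schwarz inequality then gives
\[
EV\le\eta+P(V>\eta)^{1/2}\,(EV+2\|g\|_2).
\]
By symmetrization, $M_n(\cH_\delta,\cG)\le2\sup_gE\omega_n(\delta,g)$. Hence (\ref{marg}) implies
\begin{equation}\label{M0}
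\lim_{\delta\downarrow0}\limsup_nM_n(\cH_\delta,\cG)=0 .
\end{equation}

Fix $\eta>0$. By (\ref{S0}) and (\ref{M0}) there is $\delta>0$ such that, for large $n$,
\[
S_n(\cG_\delta)\le\eta,\qquad M_n(\cH_\delta,\cG_\delta)\le2M_n(\cH_\delta,\cG)\le\eta .
\]
Apply (\ref{maxr}) to $\frac12\cH_\delta$ and $\cG_\delta$, with $D=\eta\sqrt n$ and with $r+1$ in place of $r$. The truncation level is $u_n=\eta\sqrt n(\Log_{r+1}n)^{-2}$. Let $Q$ be the supremum in (\ref{mom}). Since $(|g_1-g_2|-u_n)_+\le\sum_{j=1,2}|g_j|\one_{\{|g_j|>u_n/2\}}$, the last term of (\ref{maxr}) is at most
\[
\frac{4nQ}{u_n\Log_r(u_n/2)}=\frac{4Q\sqrt n\,(\Log_{r+1}n)^2}{\eta\Log_r(u_n/2)}.
\]
This is $o(\sqrt n)$, because $\Log_r(u_n/2)\ge\frac13\Log_rn$ for large $n$. Therefore
\begin{equation}\label{mixed}
\limsup_n\Theta_n(\cH_\delta,\cG_\delta)\le Cr\eta .
\end{equation}

Take $\delta$-nets of $\cH$ and $\cG$, each with at most $N$ points. For $\delta'\le\delta$, approximation by the nets and the contraction principle give
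\begin{align*}
\Theta_n(\cH_{\delta'},\cG)&\le\Theta_n(\cH_\delta,\cG_\delta)+NM_n(\cH_{\delta'},\cG),\\
\Theta_n(\cH,\cG_{\delta'})&\le\Theta_n(\cH_\delta,\cG_\delta)+NS_n(\cG_{\delta'}).
\end{align*}
Let $n\to\infty$, then $\delta'\downarrow0$, then $\eta\downarrow0$. By (\ref{S0}), (\ref{M0}) and (\ref{mixed}), both left sides tend to $0$.

Now $h_1g_1-h_2g_2=(h_1-h_2)g_1+h_2(g_1-g_2)$. By symmetrization, $Z_n$ is therefore asymptotically equicontinuous for the totally bounded pseudo-metric $d_\lambda(h_1,h_2)+\|g_1-g_2\|_2$. The finite-dimensional laws converge by Lindeberg's theorem (El-Dakkak [2008], Proposition 9). The F.C.L.T. follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:one}]
The first two paragraphs of the preceding proof, applied to the single variable $Y_1$, give (\ref{M0}) with $Y_i$ in place of $g(X_i)$. For each $g$ we can couple the two sequences so that $|g(X_i)|\le|Y_i|$. Contraction gives (\ref{M0}) for $\cG$, and symmetrization then gives (\ref{marg}). The coupling also gives (\ref{mom}).
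\end{proof}

\subsection{The counterexamples}

We index both classes by the branches of a tree. A set can gain about $\sqrt n$ at a node by picking well-placed observations, but its choice determines the next node. Against a fixed $g$ it essentially gains once, since it then leaves the branch of $g$. If $g$ may follow the set, it gains at every node.

Let $\nu$ be Lebesgue measure on $[0,1]$. Fix integers $K,v_0\ge1$ and $n\ge\exp_{4K}(v_0)$, and put $t_v=4^{v^2}$. Build a rooted tree with $K$ generations. Label its nodes, generation by generation, with consecutive integers starting at $v_0$. A node $v$ outside the last generation has one child for each subset of $\{1,\dots,t_v^4\}$ with at most $t_v^3$ elements.

If $V$ is the largest label in one generation, the largest label in the next is at most $V(1+2^{t_V^4})\le\exp_4V$. Also $t_V^{40}\le\exp_4V$. So $t_v^{40}\le n$ for every node, and
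\begin{equation}\label{size}
\sum_vt_v^4\le2n^{1/10}.
\end{equation}

\emph{The functions.} Choose disjoint intervals $U_v$ of length $t_v^4/n$. Let $f_v$ equal $\sqrt n\,t_v^{-3}$ on one half of $U_v$, the opposite value on the other half, and $0$ elsewhere. Then
\[
\|f_v\|_2=1/t_v,\qquad\|f_v\|_1=t_v/\sqrt n .
\]
Let $\cG$ consist of the sums $f_{v_1}+\dots+f_{v_K}$ along the branches $(v_1,\dots,v_K)$ that start at the root. The process $(g(X_1))_{g\in\cG}$ is symmetric, so the signs $\eps_i$ may be omitted.

\emph{The sets.} Split $R_v=\{1,\dots,\lfloor n/t_v\rfloor\}$ into $t_v^4$ blocks of size at most $2n/t_v^5$. A child $u$ of $v$ designates at most $t_v^3$ of these blocks. Call their union $I(u)$, so that $|I(u)|\le2n/t_v^2$. Let $\cA$ consist of the sets $A=A_1\cup\dots\cup A_K$ such that, for some branch $(u_1,\dots,u_K)$,
\[
A_j\subset R_{u_j},\quad|A_j|\le t_{u_j}^3\quad(j\le K),\qquad A_j\subset I(u_{j+1})\quad(j<K).
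\]
Let $H=\{\one_A:A\in\cA\}$. By (\ref{size}), all $A\in\cA$ and $g\in\cG$ satisfy
\begin{equation}\label{crude}
A\subset[1,n/4],\qquad|A|\le2n^{1/10},\qquad\|g\|_\infty\le\sqrt n,\qquad\|g\|_1\le2n^{-2/5}.
\end{equation}

\begin{lemma}\label{l:tree}
We have $S(\cG)\le\sqrt n$, $M(H,\cG)\le2\sqrt n$, and
\[
P\Bigl(\max_{A\in\cA,\,g\in\cG}\sum_{i\in A}g(X_i)\ge\frac{K\sqrt n}4\Bigr)\ge\frac12 .
\]
\end{lemma}

\begin{proof}
First, $S(\cG)\le\sqrt n\sum_v\|f_v\|_2\le\sqrt n$.

Fix $g$, with branch $(v_k)$. For $A\in\cA$ with branch $(u_j)$,
\[
\Bigl|\sum_{i\in A}g(X_i)\Bigr|\le\sum_{j,k}\ \sum_{i\in A_j}|f_{v_k}(X_i)| .
\]
A term with $u_j=u\ne v=v_k$ is at most
\[
Y_{u,v}\triangleq\min\Bigl(\sqrt n\,(t_u/t_v)^3,\ \sum_{i\in R_u}|f_v(X_i)|\Bigr).
\]
We have $EY_{u,v}\le\sqrt n\min((t_u/t_v)^3,t_v/t_u)\le\sqrt n\,4^{-(u+v)}$. Summed over all pairs of distinct nodes, this is at most $\sqrt n/9$.

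The equality $u_j=v_k$ holds exactly when $j=k\le j_0$, for some $j_0$ depending on $A$. The term $j=k=j_0$ is at most $\sqrt n$. For $j<j_0$ we have $A_j\subset I(v_{j+1})$. These terms are thus dominated by $\sum_{j<K}\sum_{i\in I(v_{j+1})}|f_{v_j}(X_i)|$. This sum does not depend on $A$, and its mean is at most $\sum_j2\sqrt n/t_{v_j}\le2\sqrt n/3$. Adding the three bounds gives $M(H,\cG)\le2\sqrt n$.

Finally, the number of $i\in R_v$ with $f_v(X_i)>0$ is binomial, with mean between $0.45\,t_v^3$ and $0.5\,t_v^3$. By Chebyshev's inequality, it is below $t_v^3/4$ with probability at most $13\,t_v^{-3}$. So with probability at least $1/2$, every node $v$ has a set $A(v)$ of exactly $t_v^3/4$ such indices.

On this event start from the root $v_1$, and let $v_{j+1}$ be the child of $v_j$ that designates the blocks meeting $A(v_j)$. Then $A=\bigcup_jA(v_j)$ belongs to $\cA$. The $U_v$ are disjoint, so the sets $A(v_j)$ are disjoint too. The function $g$ of this branch satisfies $\sum_{i\in A}g(X_i)=K\sqrt n/4$.
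\end{proof}

Proposition \ref{p:sharp} follows by taking $v_0=1$ and $K=\lfloor(\log^*n-1)/4\rfloor$.

\medskip
\begin{proof}[Proof of Theorem \ref{t:counter}]
For each $k\ge1$ we use the construction with $K=4^k$. Choose a large $x$ with $w(x)<\Log_{4K+1}x$, a prime $n_k\in[x,2x]$, and $v_0=\lceil\Log_{4K+1}x\rceil$. Put $n_0=1$. If $x$ is large enough, then $v_0\le\Log_{4K}x$ and
\[
n_k\ge\exp_{4K}(v_0),\qquad w(\sqrt{n_k})\le v_0,\qquad n_k\ge\max(n_{k-1}^3,2^{5k}).
\]
Call the resulting classes $\cA_k$ and $\cG_k$. By (\ref{size}), the intervals $U_v$ of all these constructions can be taken disjoint. Define
\[
\cG\triangleq\bigcup_k2^{-k}\cG_k,\qquad\cH\triangleq\bigl\{\one_{[1/2,1]\cup(A/n_k)}:k\ge1,\ A\in\cA_k\bigr\}.
\]
Then (i) and (A1) hold, and all members of $\cH$ are at $d_\lambda$-distance $0$ from each other.

Every $g\in\cG$ is one fixed function times the indicator of the union of the $U_v$ along a branch. These unions shatter no two points: either no union contains both, or every union containing one of them contains the other. So $\cG$ is a V.C. graph class (van der Vaart and Wellner [1996], Lemma 2.6.18). The $k$-th construction contributes at most $4^{-k}v_0\sum_{v\ge v_0}t_v^{-2}\le4^{-k}$ to $\nu(G^2w(G))$. This proves (ii), and with it (A2).

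Since $n_k$ is prime, the set $A/n_k$ lies in the grid $\{i/n:i\le n\}$ if $n_k$ divides $n$, and misses the grid otherwise. By (\ref{crude}), $\lambda_n(A/n_k)\le2n^{-9/10}$, which gives (\ref{osc}).

To check (\ref{marg}), we claim that for all $k$ and all $g\in\cG$,
\begin{equation}\label{cross}
E\max_{A\in\cA_k}\Bigl|\sum_{i\in A}g(X_i)\Bigr|\le2^{1-k}\sqrt{n_k}.
\end{equation}
Let $g\in2^{-l}\cG_l$. For $l=k$ this is Lemma \ref{l:tree}. For $l<k$, (\ref{crude}) bounds the left side by $2n_k^{1/10}\sqrt{n_l}\le2n_k^{3/10}$. For $l>k$, it bounds the left side by $n_k\|g\|_1\le2n_kn_l^{-2/5}\le2$. Since $n_k\ge2^{5k}$, (\ref{cross}) follows. Consequently, for every $\delta>0$,
\[
\sup_{g\in\cG}E\omega_n(\delta,g)\le4\sum_{k:\,n_k\mid n}2^{-k}\sqrt{n_k/n}\longrightarrow0
\]
by dominated convergence. This proves (\ref{marg}).

Finally, $\varnothing\in\cA_k$, so $\one_{A/n_k}$ is a difference of two members of $\cH$. By Lemma \ref{l:tree}, $\sup_{h,g}|Z_{n_k}(h,g)|\ge2^{-k}4^k/8$ with probability at least $1/2$. This proves (iii).
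\end{proof}

\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt\parsep1pt}\small
\item Bednorz, W. and Lata\l a, R. [2014]. On the boundedness of Bernoulli processes. \emph{Ann. of Math.} 180, 1167--1203.
\item Bednorz, W. and Martynek, R. [2022]. The suprema of infinitely divisible processes. \emph{Ann. Probab.} 50, 397--417.
\item Chevet, S. [1978]. S\'eries de variables al\'eatoires gaussiennes \`a valeurs dans $E\hat\otimes_\eps F$. \emph{S\'eminaire sur la G\'eom\'etrie des Espaces de Banach 1977--78}, Exp. 19.
\item El-Dakkak, O. [2008]. Limit behaviour of sequential empirical measure processes. arXiv:0810.5565.
\item Han, Q. and Wellner, J.A. [2019]. Convergence rates of least squares regression estimators with heavy-tailed errors. \emph{Ann. Statist.} 47, 2286--2319.
\item Klein, T. and Rio, E. [2005]. Concentration around the mean for maxima of empirical processes. \emph{Ann. Probab.} 33, 1060--1077.
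\item Lata\l a, R. and Strzelecka, M. [2023]. Chevet-type inequalities for subexponential Weibull variables and estimates for norms of random matrices. arXiv:2309.04214.
\item Ledoux, M. and Talagrand, M. [1986]. Conditions d'int\'egrabilit\'e pour les multiplicateurs dans le TLC banachique. \emph{Ann. Probab.} 14, 916--921.
\item Ledoux, M. and Talagrand, M. [1991]. \emph{Probability in Banach Spaces}. Springer.
\item Maurer, A. [2016]. A vector-contraction inequality for Rademacher complexities. \emph{Algorithmic Learning Theory}, 3--17.
\item Maurer, A. and Pontil, M. [2019]. Uniform concentration and symmetrization for weak interactions. arXiv:1902.01911.
\item Mendelson, S. [2016]. Upper bounds on product and multiplier empirical processes. \emph{Stochastic Process. Appl.} 126, 3652--3680.
\item Palm, N. and Nagler, T. [2025]. Uniform central limit theorems for non-stationary processes via relative weak convergence. arXiv:2505.02197.
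\item Schechtman, G. [2006]. Two observations regarding embedding subsets of Euclidean spaces in normed spaces. \emph{Adv. Math.} 200, 125--135.
\item Scholze, F.A. and Steland, A. [2024]. On the weak convergence of the function-indexed sequential empirical process and its smoothed analogue under nonstationarity. arXiv:2412.01635.
\item Talagrand, M. [2021]. \emph{Upper and Lower Bounds for Stochastic Processes: Decomposition Theorems}, 2nd ed. Springer.
\item van der Vaart, A.W. and Wellner, J.A. [1996]. \emph{Weak Convergence and Empirical Processes}. Springer.
\item Ziegler, K. [1997]. Functional central limit theorems for triangular arrays of function-indexed processes under uniformly integrable entropy conditions. \emph{J. Multivariate Anal.} 62, 233--272.
\end{list}
\end{document}
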